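# Perfectly Trained Language Models as Rapidly Mixing Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model with context window $K$ is a Markov chain, and the usual bounds on the time it needs to forget its prompt are exponential in $K$. These bounds make no use of the training data. We ask whether a model that has learned its language exactly inherits the short memory of that language. Suppose that the language is stationary, that texts separated by $m$ tokens are nearly independent, and that every token has probability bounded below given its surroundings. We prove that the zero-risk model then mixes from every prompt in $\widetilde O(Km^2)$ steps. For all $K$ and $m$, we construct an $m$-dependent language whose zero-risk model needs $\widetilde\Omega(Km^2)$ steps, although the language itself forgets a window after $K+m$ steps. We also show which of these conclusions survive imperfect training.

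## 1 Introduction

Zekri et al. (2024) describe a language model with vocabulary size $T$ and context window $K$ as a Markov chain $\mathbf Q_f$ on windows. Mixing appears twice in their paper. The *model* converges to its stationary distribution at rate $(1-2\varepsilon)^{1/K}$ per token, where necessarily $\varepsilon\le T^{-K}$ (their Proposition 3.4). The *data* is assumed to be weakly dependent, and this is used to show that $\mathbf Q_f$ approaches the reference matrix $\mathbf Q^*$ of the language (their Proposition 4.1). We ask the question that connects the two:

> *If the language forgets quickly, how quickly does $\mathbf Q^*$ forget its prompt?*

The matrix $\mathbf Q^*$ reproduces the law of $K+1$ consecutive tokens and nothing more. Its powers can therefore differ greatly from the multi-step transitions of the language.

Earlier work leaves a wide gap. The Doeblin argument of Kong et al. (2026) removes the dependence on $T$ but stays exponential in $K$. Yellin Bergovoy et al. (2026) argue that the training objective does not control the mixing time. Order-$K$ Markov approximations are known to be close to the original process under continuity assumptions on its conditional probabilities (Bressaud et al., 1999; Gallo et al., 2011). We make no such assumption. Sharan et al. (2018) and Akman et al. (2026) bound the prediction error of a finite window on text drawn from the language, whereas our model reads its own output.

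The closest result is the lifting theorem of Chen, Lovász and Pak (1999), refined by Ramanan and Smith (2016). Collapsing a finite chain of mixing time $t$ gives a chain of mixing time $O(t^2\log(1/\pi_{\min}))$, in their stopping-rule sense. For a hidden Markov language, $\mathbf Q^*$ is such a collapse. Since windows overlap, $t$ is at least of order $K$, so this bound is at least cubic in $K$ however short the memory is.

Our approach follows what the window predicts about the entire future of the text. This prediction is a martingale when a token is appended, and it is biased only when a token is deleted. We bound the bias by a geometric mean of two information losses, and we show that one of these losses controls the other.

**Main contributions.**

1) For a language of memory $m$, the chain $\mathbf Q^*$ mixes in $\widetilde O(Km^2)$ steps. For a fixed language this is $O(K\log K)$.

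2) The order $Km^2$ is optimal up to logarithmic factors, for every $K$ and $m$.

3) A polynomial bound holds under the Marton coupling assumption of Zekri et al. The bounds extend to uniformly accurate models, but an exponentially small average risk is not enough.

| Bound | Mixing time | Uses the data | Every stationary language satisfying our assumptions |
|---|---|---|---|
| Zekri et al. (2024) | $O(K/\varepsilon)$, $\varepsilon\le T^{-K}$ | no | yes |
| Kong et al. (2026) | $Ke^{O(K)}$ | no | yes |
| Chen et al. (1999) | $\widetilde O(Kt^2)$, $t\gtrsim K$ | yes | finite lifts only |
| **This paper** | $\widetilde\Theta(Km^2)$ | yes | yes |

**Organization of the paper.** Section 2 fixes the setting. Section 3 states the upper and lower bounds. Section 4 treats weaker assumptions and imperfect models. All proofs are in the appendix.

## 2 Background Knowledge

**Languages.** A language is a stationary process $(X_i)_{i\in\mathbb Z}$ on a vocabulary $\mathcal V$ of size $T\ge2$. We write $P(u)$ for the probability of a word $u$. The window at time $s$ is $S_s=(X_{s-K+1},\dots,X_s)$, and $\pi$ is its law. Logarithms are natural, and $c,C$ denote positive absolute constants.

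**Assumption 2.1 (Positivity).** There is $c_0>0$ such that $P(uxv)\ge c_0\sum_{y\in\mathcal V}P(uyv)$ for every token $x$ and all words $u,v$, possibly empty. We put $\lambda=\log(1/c_0)$.

The case of empty $v$ is Eq. (1) of Zekri et al., which we call *one-sided positivity*. It already gives $\lambda\ge\log T$ and $\min_x\pi(x)\ge e^{-K\lambda}$.

**Assumption 2.2 (Memory $m\ge1$).** For all events $E\in\sigma(X_i:i\le0)$ and $F\in\sigma(X_i:i>m)$,
$$|P(E\cap F)-P(E)P(F)|\le\tfrac18P(E)P(F).$$

This is $\psi$-mixing at a single gap. The language is *$m$-dependent* if the left side is always zero. Both assumptions hold for a finite, irreducible, aperiodic hidden Markov model whose emission probabilities are at least $c_0$, with $m$ the uniform mixing time of the hidden chain.

**The perfect model.** From a window $u$, the chain $\mathbf Q^*$ appends a token $x$ with probability $P(ux)/P(u)$ and deletes the oldest token. Its stationary distribution is $\pi$. The risk of a model is
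$$\mathcal R=\mathbb E_{S\sim\pi}\,d_{\rm TV}\big(\mathbf Q^*(S,\cdot),\mathbf Q_f(S,\cdot)\big).$$
Whatever the architecture, the risk vanishes exactly when $\mathbf Q_f=\mathbf Q^*$.

**Mixing time.** We let $t_{\rm mix}(\mathbf Q)$ be the first time at which the chain is within total variation distance $1/4$ of its stationary distribution from every window in $\mathcal V^K$. Shorter prompts add fewer than $K$ steps.

## 3 Mixing Time of the Perfect Model

### 3.1 Main Result: A Nearly Linear Bound in the Context Window

The proof of the following theorem is in Appendix B.1.

**Theorem 3.1 (Upper bound).** *Under Assumptions 2.1 and 2.2, for every $K\ge1$,*
$$t_{\rm mix}(\mathbf Q^*)\le C\,K\,m^2\lambda^2\log(2+K/m).$$

The theorem covers every prompt, including those of exponentially small probability. On a fixed language, no prompt can hold a perfectly trained model in a loop, or in any other atypical behavior, for more than $O(\log K)$ window lengths.

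### 3.2 Matching Lower Bound

The language forgets a window after $K+m$ steps, and one might expect the same of $\mathbf Q^*$. The next result, proved in Appendix B.2, shows that the two parameters multiply and that the square is needed.

**Theorem 3.2 (Lower bound).** *There is an absolute constant $C_0$ with the following property. For all $K,m\ge1$, there is an $m$-dependent language satisfying Assumption 2.1 with $T\le1/c_0\le(2Km)^{C_0}$ such that*
$$t_{\rm mix}(\mathbf Q^*)\ge c\,\frac{Km^2}{\log^2(2Km)}.$$

Together, the two theorems give the worst case.

**Corollary 3.3.** *Among languages satisfying Assumptions 2.1 and 2.2 with $c_0=(2Km)^{-C_0}$, the largest value of $t_{\rm mix}(\mathbf Q^*)$ lies between $cKm^2/\log^2(2Km)$ and $CKm^2\log^3(2Km)$.*

For example, if $m=K$, the language forgets exactly in $2K$ steps, while its perfect model can need $K^{3-o(1)}$.

### 3.3 Illustration on a Toy Model

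The following example shows where the square comes from. It is not used in the proofs.

A hidden particle $z_s$ moves on the cycle $\mathbb Z_K$ with a velocity in $\{-1,0,1\}$. At each step, the velocity is redrawn uniformly with probability $1/K$. The token at time $s$ is $(a_s,\ z_s+a_{s-K+1})$, where the keys $a_s$ are independent and uniform.

A window contains the key of its last token only, so it reveals the position and hides the velocity. The perfect model therefore draws a new velocity at every step. It needs order $K^2$ steps to cross the cycle, which the language does in order $K$. This undoes the acceleration of Diaconis, Holmes and Neal (2000).

The proof of Theorem 3.2 uses a walk with one move every $K/m$ tokens. The walk descends about $m$ levels of decreasing rarity, and each level takes about $m^2$ moves. Linear secret sharing (Shamir, 1979) makes the language $m$-dependent.

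## 4 Weaker Assumptions and Imperfect Pre-Training

### 4.1 One-Sided Positivity and Marton Couplings

**Proposition 4.1.** *Assume only one-sided positivity.*

*(i) Under Assumption 2.2, $t_{\rm mix}(\mathbf Q^*)\le33K(K+m)^2\lambda$.*

*(ii) If $(S_1,\dots,S_N)$ has a Marton coupling with mixing matrix of norm at most $\gamma$ for every $N$, then $t_{\rm mix}(\mathbf Q^*)\le C\gamma^4K^3\lambda^3$.*

Part (i) is the analogue of the Chen–Lovász–Pak bound. Part (ii) shows that, for stationary data, the hypotheses of Zekri et al. already give a polynomial bound for $\mathbf Q^*$. We do not claim that (ii) is sharp.

### 4.2 Imperfect Models

**Proposition 4.2.** *Assume one-sided positivity and let $t^*=t_{\rm mix}(\mathbf Q^*)$.*

*(i) If $\mathrm{KL}(\mathbf Q^*(x,\cdot)\,\|\,\mathbf Q_f(x,\cdot))\le\epsilon$ for all $x$, then $t_{\rm mix}(\mathbf Q_f)\le Ct^*e^{8\epsilon t^*}$.*

*(ii) Every model satisfies $\mathbb E_{x\sim\pi}\,d_{\rm TV}(\mathbf Q_f^{t^*}(x,\cdot),\pi)\le\frac14+t^*\mathcal R$.*

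*(iii) On independent fair bits, some model has all next-token probabilities at least $0.1$, risk $\mathcal R\le e^{-K/8}$, and $t_{\rm mix}(\mathbf Q_f)\ge e^{K/25}/5$.*

Part (ii) uses the standard compounding-error coupling (Ross and Bagnell, 2010). Combined with Theorem 3.1, it shows that a polynomially small risk suffices for prompts drawn from the language. A polynomially small uniform error suffices for all prompts.

## 5 Conclusion

A perfectly trained model inherits the short memory of its language, and its worst-case mixing time is $Km^2$ up to logarithmic factors. We have not determined these factors. Our lower bound uses a vocabulary of polynomial size. We also do not know whether the nearly linear dependence on $K$ holds under one-sided positivity alone.

# Appendix

**Roadmap.** Appendix A introduces the notation. Appendices B.1 and B.2 prove the two theorems, and B.3 and B.4 prove the propositions.

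## A Notations

For a word $u$, let $B_u$ be the law of the infinite continuation of $u$ under the language. Let $P_t(x,\cdot)=P(S_t\in\cdot\mid S_0=x)$. In general $P_t\ne(\mathbf Q^*)^t$.

Run $\mathbf Q^*$ from any prompt. Denote its tokens by $\hat X_s$, its windows by $\hat S_s$, and the law of $\hat S_s$ by $\nu_s$. Put
$$D_s=\mathrm{KL}(\nu_s\|\pi),\qquad \delta_s=D_s-D_{s+1}.$$
Note that $D_0\le K\lambda$.

Let $Y_s$ be the token deleted at step $s+1$, so that $\hat S_s\hat X_{s+1}=Y_s\hat S_{s+1}$. For a window $v$, define the following, with $s$ implicit:
$$\alpha_v(y)=\Pr(Y_s=y\mid\hat S_{s+1}=v),\qquad \beta_v(y)=\frac{P(yv)}{P(v)},\qquad \tilde B_v=\sum_y\alpha_v(y)B_{yv}.$$
Stationarity gives $B_v=\sum_y\beta_v(y)B_{yv}$. Finally, set
$$\rho_s=\mathbb E\,d_{\rm TV}\big(\tilde B_{\hat S_{s+1}},B_{\hat S_{s+1}}\big),\qquad \zeta_s=\mathbb E\,\mathrm{KL}\big(B_{Y_s\hat S_{s+1}}\,\big\|\,B_{\hat S_{s+1}}\big).$$
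Thus $\rho_s$ is the bias caused by a deletion, and $\zeta_s$ measures what the deleted token said about the future.

## B Proofs

### B.1 Proof of Theorem 3.1

**Overview of the proof.** We first bound $\rho_s$ in terms of $\delta_s$ and $\zeta_s$, and show that the model follows the language while $\sum\rho_s$ is small. We then bound both $\sum\zeta_s$ and $D_s$ by the decrease of $D_s$ over one window.

#### B.1.1 Deleting One Token

**Lemma B.1.** *We have $\delta_s\ge0$ and $\rho_s\le\sqrt{\delta_s/2}$. If $\zeta_s<\infty$, then also $\rho_s\le\sqrt{2\delta_s\zeta_s}+\delta_s$.*

*Proof.* Consider the divergence of the law of $\hat S_s\hat X_{s+1}$ from the law of $K+1$ tokens of the language. It equals $D_s$, because the last token has the same conditional law under both. Applying the chain rule from the other end gives
$$\delta_s=\mathbb E\,\mathrm{KL}\big(\alpha_{\hat S_{s+1}}\,\big\|\,\beta_{\hat S_{s+1}}\big).$$
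Since $d_{\rm TV}(\tilde B_v,B_v)\le d_{\rm TV}(\alpha_v,\beta_v)$, the first bound follows from Pinsker's and Jensen's inequalities.

For the second bound, fix $v$ and put
$$e_y=d_{\rm TV}(B_{yv},B_v)\le1,\qquad h_y=\big|\sqrt{\alpha_v(y)}-\sqrt{\beta_v(y)}\big|.$$
We have $\tilde B_v-B_v=\sum_y(\alpha_v(y)-\beta_v(y))(B_{yv}-B_v)$ and $|\alpha_v(y)-\beta_v(y)|\le2h_y\sqrt{\alpha_v(y)}+h_y^2$. Hence
$$d_{\rm TV}(\tilde B_v,B_v)\le2\Big(\sum_yh_y^2\Big)^{1/2}\Big(\sum_y\alpha_v(y)e_y^2\Big)^{1/2}+\sum_yh_y^2.$$
Now use $\sum_yh_y^2\le\mathrm{KL}(\alpha_v\|\beta_v)$ and $e_y^2\le\frac12\mathrm{KL}(B_{yv}\|B_v)$, and average over $v$ with the Cauchy–Schwarz inequality. ∎

**Lemma B.2.** *For all $s,t\ge0$, $\ d_{\rm TV}(\nu_{s+t},\nu_sP_t)\le\sum_{i=s}^{s+t-1}\rho_i$.*

*Proof.* Both $\nu_iP_{j+1}$ and $\nu_{i+1}P_j$ are obtained by drawing $v\sim\nu_{i+1}$, appending $j$ tokens, and keeping the last $K$. The appended tokens come from $\tilde B_v$ in the first case and from $B_v$ in the second. The two laws are therefore within $\rho_i$. Summing from $\nu_sP_t$ to $\nu_{s+t}P_0$ gives the claim. ∎

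#### B.1.2 The Information Budget of One Window

Put $A=m\lambda+1$.

**Lemma B.3.** *For every word $u$, $\ e^{-A}B_\emptyset\le B_u\le e^AB_\emptyset$.*

*Proof.* It suffices to check cylinders $v=v_1v_2$ with $|v_1|=m$. Write $*$ for $m$ unspecified tokens. Applying Assumption 2.1 $m$ times gives
$$c_0^mP(u*v_2)\le P(uv)\le P(u*v_2),\qquad c_0^mP(v_2)\le P(v)\le P(v_2).$$
By Assumption 2.2, $P(u*v_2)/(P(u)P(v_2))\in[\frac78,\frac98]$. Hence $P(uv)/(P(u)P(v))\in[\frac78c_0^m,\frac98c_0^{-m}]$. ∎

In particular, $\zeta_s\le2A$. The next lemma is the main step. Telescoping the information between past and future is standard for text drawn from the language (Sharan et al., 2018). Here the text is generated by the model from an arbitrary prompt, and Lemma B.1 pays for the difference.

**Lemma B.4.** *For every $s\ge0$,*
$$D_{s+K}+\frac12\sum_{i=s}^{s+K-1}\zeta_i\le A+20A^2\,(D_s-D_{s+K}).$$

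*Proof.* Shift time so that $s=0$, allowing $\hat S_0$ to be random. For $0\le i\le K$, let $V_i=\hat X_1\cdots\hat X_i$ and
$$\Psi_i=\mathbb E\,\mathrm{KL}(B_{\hat S_i}\|B_{V_i}).$$
Lemma B.3 gives $\Psi_0\le A$. Also $\Psi_K=0$, because $V_K=\hat S_K$.

Let $\eta_i$ be the expected divergence between the first-token marginals of $B_{\hat S_i}$ and $B_{V_i}$. The model draws $\hat X_{i+1}$ from the former marginal, so the chain rule gives
$$\Psi_i=\eta_i+\mathbb E\,\mathrm{KL}(B_{Y_i\hat S_{i+1}}\|B_{V_{i+1}}).\tag{1}$$
The chain rule and convexity also give
$$\sum_{i<K}\eta_i=\mathbb E\,\mathrm{KL}\big((\mathbf Q^*)^K(\hat S_0,\cdot)\,\big\|\,\pi\big)\ge D_K.\tag{2}$$

Condition on $\hat S_{i+1}=v$. Since $i+1\le K$, the word $V_{i+1}$ is a fixed suffix $v'$ of $v$. Let $g=\log(dB_v/dB_{v'})$, so that $|g|\le2A$ by Lemma B.3. Then
$$\sum_y\alpha_v(y)\,\mathrm{KL}(B_{yv}\|B_{v'})=\sum_y\alpha_v(y)\,\mathrm{KL}(B_{yv}\|B_v)+\int g\,d\tilde B_v,$$
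and
$$\int g\,d\tilde B_v\ge\mathrm{KL}(B_v\|B_{v'})-4A\,d_{\rm TV}(\tilde B_v,B_v).$$
Averaging over $v$ and using (1) yields
$$\Psi_i\ge\eta_i+\zeta_i+\Psi_{i+1}-4A\rho_i.$$
By Lemma B.1, the arithmetic–geometric mean inequality and $A\ge1$,
$$4A\rho_i\le4A\sqrt{2\delta_i\zeta_i}+4A\delta_i\le\tfrac12\zeta_i+20A^2\delta_i.$$
Sum over $i<K$ and apply (2). ∎

#### B.1.3 Concluding the Proof

Assumption 2.2 gives
$$d_{\rm TV}(\nu P_t,\pi)\le\tfrac1{16}\quad\text{for every }\nu\text{ and every }t\ge K+m.\tag{3}$$
The distance $d_{\rm TV}(\nu_s,\pi)$ is nonincreasing in $s$, so it suffices to find one time at which it is at most $1/4$.

**Step 1: A bound for all $m$.** Let $t=K+m$. Since $D_0\le K\lambda$, one of the first $\lceil32tK\lambda\rceil$ consecutive intervals of length $t$ has $\sum\delta_i\le1/(32t)$. On that interval, Lemma B.1 gives
$$\sum\rho_i\le\Big(\frac t2\sum\delta_i\Big)^{1/2}\le\frac18.$$
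By Lemma B.2 and (3), the chain has mixed at the end of the interval. Thus
$$t_{\rm mix}(\mathbf Q^*)\le33K(K+m)^2\lambda.\tag{4}$$
This proves the theorem when $m\ge K$. From now on, let $m<K$.

**Step 2: Contraction.** Dropping the $\zeta_i$ from Lemma B.4 and rearranging gives
$$D_{s+K}-A\le\frac{20A^2}{1+20A^2}\,(D_s-A).$$
Since $D_0\le AK/m$, we have $D_{s_0}\le2A$ at time $s_0=K\lceil21A^2\log(K/m)\rceil$.

**Step 3: Following the language.** One of the next $\lceil1000A^2\rceil$ intervals of length $2K$ has total decrease $\delta\le1/(500A)$. Applying Lemma B.4 to its two halves gives $\sum\zeta_i\le4A+40A^2\delta$. By Lemma B.1 and the Cauchy–Schwarz inequality,
$$\sum\rho_i\le\sqrt{2\delta(4A+40A^2\delta)}+\delta<0.14.$$
Since $2K\ge K+m$, Lemma B.2 and (3) show that the distance to $\pi$ at the end of this interval is below $0.14+\frac1{16}<\frac14$. Hence
$$t_{\rm mix}(\mathbf Q^*)\le K\lceil21A^2\log(K/m)\rceil+2K\lceil1000A^2\rceil.$$
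The theorem follows because $A\le3m\lambda$. ∎

### B.2 Proof of Theorem 3.2

**Overview of the proof.** A hidden script makes short excursions, each going straight up to a random height and straight down. A window shows a noisy copy of the current position, but not the direction. It also shows many copies of the rounded position, so that a rare height cannot be mistaken for noise. The perfect model then joins the excursions into one long random walk.

#### B.2.1 The Language

**Parameters.** Let $J=\lceil3\log(2Km)\rceil$. If $m<3000J$, independent fair bits have $t_{\rm mix}=K$, which suffices. Otherwise, let $w\in\{1,2,4,\dots\}$ be minimal with $wm\ge K$, and put
$$L=\Big\lfloor\frac m{300J}\Big\rfloor,\quad R=\min(L,K),\quad n=RJ,\quad M=6JL+1,\quad \ell=Mw,\quad N=w\Big\lfloor\frac{nL^2}{100}\Big\rfloor.$$
From $L\ge10$ and $K\le wm\le2\max(K,m)$, we obtain
$$\frac m{100}\le M\le\frac m{40},\qquad \ell\le\frac{\max(K,m)}{20},\qquad Rw\le\min(\ell,K),\qquad N\ge\frac{cKm^2}{J^2}.\tag{5}$$

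**Excursions.** The *level* of an integer $z$ is $\lfloor z/L\rfloor$. An excursion of height $h$ visits
$$h-JL,\ \dots,\ h-1,\ h,\ h-1,\ \dots,\ h-JL.$$
Each visit to $z$ is written as the symbol $(z,0)$. The first visit, and every visit that changes the level, is preceded by the countdown $(z,R),\dots,(z,1)$. The level of a symbol $(z,i)$ is that of $z$. An excursion has $2JL+1+(2J+1)R\le M$ symbols. They are placed $w$ time steps apart, at times called *ticks*.

**The script.** Mark each integer time independently with probability $1/(12\ell)$. Give each mark an independent height $h\in\{0,\dots,(2n+J)L\}$, with probability proportional to $e^{-h/L}$. A mark starts an excursion if no other mark lies within distance $3\ell$. The rate of excursions is then between $1/(24\ell)$ and $1/(12\ell)$.

At a tick $s$, let $\sigma^1_s$ be the symbol and $\sigma^2_s$ its level. At all other times, both are blank. We use two properties of the script.

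- **(a)** The pair $\sigma_s$ depends only on the marks in $[s-4\ell,s+3\ell]$. So parts of the script more than $7\ell$ apart are independent.
- **(b)** Among $K$ consecutive times, each residue class modulo $M$ contains at most $\min(50,\lfloor m/M\rfloor)$ ticks.

To see (b), note that the ticks of one excursion have distinct residues, because $M$ is odd and $w$ is a power of two. Ticks of different excursions are more than $2\ell$ apart. The count is therefore at most $\lceil K/(2\ell)\rceil\le\lceil m/(2M)\rceil$, and (5) applies.

**Noise.** Let $\Sigma$ be the set of symbols. Take a prime $p>\max(K,100w|\Sigma|)$, to be fixed below. Identify the symbols, and separately the levels, with distinct elements of $\mathbb F_p$.

Pass each $\sigma^\kappa_s$ independently through the following channel $W$ to obtain $d^\kappa_s\in\mathbb F_p$. A blank becomes uniform. Any other value is kept with probability $1-1/p$ and is otherwise replaced by a uniform element. Thus $pW(d\mid\sigma)\in[1/p,p]$, and it equals $1$ when $\sigma$ is blank.

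**Tokens.** Put $k_1=K-w$ and $k_2=K-Rw$. The token $X_s\in\mathbb F_p^6$ has coordinates $a^\kappa_s,\tilde a^\kappa_s,b^\kappa_s$ for $\kappa=1,2$. The coordinates $a$ and $\tilde a$ are uniform and independent of everything else. The coordinate $b^\kappa_s$ is defined by
$$d^\kappa_s=b^\kappa_s+\tilde a^\kappa_{s-k_\kappa}+\sum_{1\le j\le k_\kappa/M}\frac{a^\kappa_{s-jM}}{j}.\tag{6}$$
This gives a stationary language with $T=p^6$. We call the right side of (6) a *check*, with *span* $[s-k_\kappa,s]$.

Given the script, the tokens on an interval $I$ have density
$$\prod_{(s,\kappa):\ [s-k_\kappa,s]\subseteq I}pW(d^\kappa_s\mid\sigma^\kappa_s)\tag{7}$$
with respect to the uniform law. Indeed, if $s\in I$ and $s-k_\kappa\notin I$, then $b^\kappa_s$ is masked by the unseen key $\tilde a^\kappa_{s-k_\kappa}$, which is used nowhere else. The remaining $b^\kappa_s$ are in bijection with their $d^\kappa_s$.

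#### B.2.2 Checking the Assumptions

**Positivity.** By (b), a token enters at most $52$ checks at ticks for each $\kappa$. Changing the token multiplies (7) by at most $p^{208}$. So Assumption 2.1 holds with $c_0=p^{-214}$.

**$m$-dependence.** Consider the checks at ticks whose span meets the gap $[1,m]$. We claim that they are linearly independent as forms in the coordinates of the gap.

A check whose span ends in the gap has a private variable $b$. A check whose span begins in the gap has a private variable $\tilde a$. Each remaining check has $m<s\le k_\kappa$ and restricts to
$$\sum_{1\le i\le m,\ i\equiv s\ (\mathrm{mod}\ M)}\frac M{s-i}\,a^\kappa_i.$$
Different residues, and different values of $\kappa$, use disjoint variables. Within one residue, the coefficients form a nonzero multiple of a Cauchy matrix over $\mathbb F_p$. By (b) it has no more rows than columns, so it has full row rank. This proves the claim.

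Under uniform tokens in the gap, these checks are therefore independent and uniform. Averaging (7) over the gap removes all their factors. What remains is a function of the past tokens and $\sigma_{\le0}$, times a function of the future tokens and $\sigma_{>m+k_2}$. By (5), $m+k_2\ge7\ell$, so these parts of the script are independent by (a). Hence the language is $m$-dependent.

#### B.2.3 What the Window Shows

Define the clean and noisy displays
$$\Theta_s=\big(\sigma^1_{(s-w,s]},\ \sigma^2_{(s-Rw,s]}\big),\qquad Z_s=\big(d^1_{(s-w,s]},\ d^2_{(s-Rw,s]}\big).$$
The entries of $Z_s$ are exactly the checks whose span lies in the window $S_s$. By (7), the probability of $S_s$ depends only on $Z_s$, and that of $S_sX_{s+1}$ depends only on $(Z_s,d_{s+1})$. So under $\mathbf Q^*$, the noisy display is a Markov chain that draws its next pair from $P(d_{s+1}\in\cdot\mid Z_s)$.

We compare it with the Markov chain $\hat\Theta$ whose kernel is $P(\Theta_{s+1}\in\cdot\mid\Theta_s)$. Call a possible value of $\Theta_s$ *good* if its second component has $R$ non-blank entries. At a tick carrying $(z,0)$, the countdowns ensure that the last $R$ ticks all have the level of $z$. So $\Theta_s$ then takes a single good value $\theta_z$, whatever the height and direction.

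**Lemma B.5.** *Started from $\theta_{nL}$, the chain $\hat\Theta$ is good at all times $0,\dots,N$ with probability at least $0.95$.*

*Proof.* The chain is deterministic between ticks and during countdowns. At $w$ steps after $\theta_z$, it either heads for $\theta_{z+1}$, heads for $\theta_{z-1}$, or ends the excursion.

Let $q=e^{-1/L}$ and $0\le z\le2nL$. Summing over the heights that make each transition, the three weights are
$$\sum_{h=z+1}^{z+JL}q^h,\qquad\sum_{h=z}^{z+JL-1}q^h,\qquad q^{z+JL}.$$
Each move therefore ends the excursion with probability at most $e^{-J}$. Otherwise it goes up or down in the ratio $q:1$, with mean $-\tanh(1/(2L))$.

There are at most $nL^2/100$ moves by time $N$, so the total drift is at most $nL/200$. By Kolmogorov's inequality, the walk leaves $[0,2nL]$ with probability at most $(nL^2/100)/(nL/2)^2\le0.04$. The probability of ending before that is at most $m^3e^{-J}/100\le0.01$. Until the excursion ends, every state is good. ∎

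**Lemma B.6.** *The prime $p$ can be chosen at most $(2Km)^C$ so that, for every good $\theta$,*
$$\mathbb E_{Z\sim W(\cdot\mid\theta)}\big[1-P(\Theta_s=\theta\mid Z_s=Z)\big]\le\frac1{20N}.$$

*Proof.* We use the Bhattacharyya union bound (Gallager, 1968). Take two distinct inputs of $W$, one of which is a non-blank $\sigma$. Splitting the outputs into $\{\sigma\}$ and its complement shows that their Bhattacharyya coefficient is at most $2/\sqrt p$.

The posterior probability of $\theta'\ne\theta$ is at most the square root of its posterior odds against $\theta$. The expectation is therefore at most
$$\sum_{\theta'\ne\theta}\sqrt{P(\theta')/P(\theta)}\ \big(2/\sqrt p\big)^{H(\theta,\theta')},\tag{8}$$
where $H$ is the Hamming distance.

A display that is not entirely blank meets exactly one excursion, and is determined by its height and starting offset. There are at most $G=2\ell((2n+J)L+1)$ such pairs. Each has probability $\xi e^{-h/L}$, for a common factor $\xi\ge1/(12G)$. There are two cases.

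- If $\theta'$ agrees with $\theta$ in one of its $R$ level entries, any heights producing $\theta$ and $\theta'$ differ by at most $(J+1)L$. Then $P(\theta')/P(\theta)\le Ge^{J+1}$.
- Otherwise $H(\theta,\theta')\ge R$, and $P(\theta')/P(\theta)\le12Ge^{2n+J}\le12Ge^{3RJ}$.

In both cases the ratio is at most $12Ge^{3JH(\theta,\theta')}$. For $p\ge4e^{3J}$, the sum (8) is thus at most $2G\sqrt{12G}\,e^{3J/2}/\sqrt p$.

The quantities $G$, $N$, $e^J$, $w$ and $|\Sigma|$ are all bounded by polynomials in $2Km$. Bertrand's postulate provides the required prime. ∎

#### B.2.4 Concluding the Proof

Run $\hat\Theta$ from $\theta_{nL}$. Pass each of its entries once through $W$ to obtain noisy displays $\tilde Z_s$. Start $\mathbf Q^*$ from a window whose display is $\tilde Z_0$.

Put $r(\cdot\mid\theta)=P(d_{s+1}\in\cdot\mid\Theta_s=\theta)$. The auxiliary process draws its next pair from $r(\cdot\mid\hat\Theta_s)$. In the language, $d_{s+1}$ is independent of $Z_s$ given $\Theta_s$. So while the two displays agree, the model draws its next pair from
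$$\sum_\theta P(\theta\mid\tilde Z_s)\,r(\cdot\mid\theta).$$
These two laws are within $1-P(\hat\Theta_s\mid\tilde Z_s)$ in total variation. Couple them optimally at each step.

Given $\hat\Theta_s$, the display $\tilde Z_s$ has law $W(\cdot\mid\hat\Theta_s)$. By Lemmas B.5 and B.6, with probability at least $0.9$, the displays agree through time $N$ and $\hat\Theta_N$ is good.

Let $E$ be the set of windows whose display has an element of $\Sigma$ in its first component. A good state has a tick in its first component, so
$$\Pr(\hat S_N\in E)\ge0.9-\frac1p>0.8.$$
Under the language, $w$ consecutive times contain a tick with probability at most $wM/(12\ell)=1/12$, so
$$\pi(E)\le\frac1{12}+\frac{w|\Sigma|}p<0.1.$$
Some deterministic prompt is therefore at distance more than $1/4$ from $\pi$ at time $N$. By (5), $t_{\rm mix}(\mathbf Q^*)>N\ge cKm^2/J^2$. ∎

### B.3 Proof of Proposition 4.1

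Part (i) is (4), whose proof used only one-sided positivity and (3).

For (ii), we use the inequality of Paulin (2015). If $F(x)-F(y)\le\sum_ic_i\mathbf 1\{x_i\ne y_i\}$ for all $x,y$, then
$$P(|F-\mathbb EF|\ge u)\le2\exp\Big(-\frac{2u^2}{\gamma^2\sum_ic_i^2}\Big).$$

Let $t_0=\lceil128\gamma^2(K\lambda+4)\rceil$. We claim that for every $\nu$ there is $t\le t_0$ with $d_{\rm TV}(\nu P_t,\pi)\le1/8$. If not, choose sets $E_t$ with $\nu P_t(E_t)-\pi(E_t)>1/8$, and put
$$F=\frac1{t_0}\sum_{t=1}^{t_0}\big(\mathbf 1\{S_t\in E_t\}-\pi(E_t)\big).$$
Reweight the language by $\nu(S_0)/\pi(S_0)\le e^{K\lambda}$. Under the new law, $F\le1$ has mean above $1/8$, so the event $F>1/16$ has probability above $1/16$. Paulin's inequality bounds the same probability by $2e^{K\lambda-t_0/(128\gamma^2)}<1/16$. This contradiction proves the claim.

Now repeat Step 1 of B.1.3 with intervals of length $t_0$, using the claim in place of (3). This gives $t_{\rm mix}(\mathbf Q^*)\le33t_0^2K\lambda$. ∎

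### B.4 Proof of Proposition 4.2

**(i)** Let $\mu_x$ and $\mu'_x$ be the $t^*$-step laws of $\mathbf Q^*$ and $\mathbf Q_f$ from $x$. The chain rule gives $\mathrm{KL}(\mu_x\|\mu'_x)\le\epsilon t^*$, so $\mathbb E_{\mu_x}\log^+(\mu_x/\mu'_x)\le\epsilon t^*+1$. By Markov's inequality, $\mu'_x\ge e^{-8(\epsilon t^*+1)}\mu_x$ outside a set of $\mu_x$-mass at most $1/8$.

Any two laws $\mu_x,\mu_y$ overlap in mass at least $1/2$. Hence $\mu'_x,\mu'_y$ overlap in mass at least $\frac14e^{-8(\epsilon t^*+1)}$. Iterating this contraction gives the claim.

**(ii)** Start both chains at $x\sim\pi$ and couple each step optimally. The chain $\mathbf Q^*$ stays stationary, so the first disagreement occurs at any given step with probability at most $\mathcal R$. A union bound and the definition of $t^*$ give the claim.

**(iii)** Let $U$ be the set of windows with at least $3K/4$ ones. Let the model emit $1$ with probability $0.9$ on $U$ and with probability $1/2$ elsewhere. Hoeffding's inequality gives $\mathcal R\le\pi(U)\le e^{-K/8}$.

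From the all-ones prompt, the model follows independent Bernoulli$(0.9)$ tokens until it leaves $U$. By Hoeffding's inequality, it leaves within $t$ steps with probability at most $te^{-K/25}$. Likewise, from the all-zeros prompt, it enters $U$ within $t$ steps with probability at most $te^{-K/8}$. For $t\le e^{K/25}/5$, the two laws are at distance at least $3/5$, so they cannot both be within $1/4$ of the stationary distribution. ∎
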